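\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\dim_{\mathrm H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Compact convex sets with prescribed facial and fractal dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roshchina, Sang and Yost proved that any integers $0<d_1<\dots<d_k=n$ are the positive facial dimensions of some compact convex set in $\R^n$. We show that the Hausdorff dimension of the union of the faces of each dimension can be prescribed as well, subject to the trivial bounds and to one explicit chain condition. We also show that this condition is necessary whenever the sequence contains all integers from $\max\{2d_1,3\}$ to $n$, in particular whenever $d_1\ge n/2$ or $n\le 3$. For compact sets with these facial dimensions this solves a problem of Roshchina and Tun\c{c}el. For other sequences the condition is sufficient but not always necessary.
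\end{abstract}

\section{Introduction}

A polytope has faces of every dimension up to its own, and its faces of dimension $e$ together form a set of dimension $e$. Other compact convex sets may have neither property. The real positive semidefinite $3\times3$ matrices of trace one form a five-dimensional set whose proper faces are points and discs. The points make up a surface, and the discs sweep out the whole four-dimensional boundary. We ask which combinations of these two kinds of dimension can occur.

A \emph{face} of a compact convex set $C$ is a nonempty convex subset $F$ that contains every segment of $C$ whose relative interior meets $F$. A \emph{convex body} is a compact convex set with nonempty interior. The \emph{pattern} of a convex body $C\subset\R^n$ is the increasing sequence $(d_1,\dots,d_k)$ of the positive dimensions of its faces, so $d_k=n$. We put $d_0=0$ and $I=\{d_0,\dots,d_k\}$. For $e\in I$ let $X_e(C)$ be the union of the $e$-dimensional faces, and let
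$$
m_e(C)=\dH X_e(C)
$$
be its Hausdorff dimension. These numbers satisfy the trivial bounds
\begin{equation}\label{eq:trivial}
m_n=n,\qquad e\le m_e\le n-1\quad (e\in I,\ e<n).
\end{equation}

Roshchina, Sang and Yost \cite{RSY} showed that every pattern occurs. They also proposed the study of the numbers $m_e$ and described two three-dimensional examples with fractal sets of extreme points. Roshchina and Tun\c{c}el \cite{RT} realised every pattern by convex quadratic inequalities, and Ma and Sun \cite{MaSun} prescribed the patterns of a body and of its polar independently. These theorems do not prescribe the numbers $m_e$. In \cite[Section~4.3]{RT} the pair formed by $I$ and $(m_e)_{e\in I}$ is called the \emph{measured facial dimension signature}, and the problem is posed of characterising the vectors $(m_e)$ that occur for a given $I$.

Several related questions have been studied. For the measure of skeleta of convex bodies see the survey \cite{LarmanSurvey}. Kukushkin \cite{Kukushkin} computed $m_0$ for random stable zonotopes, where it takes every value in $(0,n-1)$. Maio and Ntalampekos \cite{MN} constructed planar packings by strictly convex sets with a residual set of dimension one, a planar analogue of the case $m_0=1$ of the pattern $(2,3)$. We know of no earlier result that prescribes the whole vector $(m_e)$.

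We say that $(m_e)_{e\in I}$ satisfies the \emph{chain condition} if there are elements $n=e_0>e_1>\dots>e_t=0$ of $I$ such that
\begin{equation}\label{eq:chain}
m_{e_r}\ge n-r\qquad (r=0,\dots,t).
\end{equation}
Theorem~\ref{thm:main} states that for every pattern, every real vector satisfying \eqref{eq:trivial} and the chain condition occurs. For instance, for any pattern of length $k$ the extreme points can have any dimension in $[n-k,n-1]$. For the pattern $(1,2,\dots,n)$ there is no restriction beyond \eqref{eq:trivial}.

Theorem~\ref{thm:converse} gives the converse when $I$ contains all integers from $\max\{2d_1,3\}$ to $n$. For example, for a pattern $(d,n)$ with $d\ge n/2$, the possible pairs $(m_0,m_d)$ form exactly the set
$$
\bigl(\{n-1\}\times[d,n-1]\bigr)\cup\bigl([n-2,n-1]\times\{n-1\}\bigr).
$$
In three dimensions the two theorems give the following complete list, in which $m_3=3$, and $m_2=2$ whenever $2\in I$.
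\begin{center}
\begin{tabular}{c|l}
pattern & possible values\\ \hline
$(3)$ & $m_0=2$\\
$(2,3)$ & $m_0\in[1,2]$\\
$(1,3)$ & $m_0,m_1\in[1,2]$ with $\max\{m_0,m_1\}=2$\\
$(1,2,3)$ & $m_0\in[0,2]$, $m_1\in[1,2]$
\end{tabular}
\end{center}
We do not obtain a characterisation for all patterns: the matrix example above violates the chain condition.

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $(d_1,\dots,d_k)$ be an increasing sequence of positive integers, $n=d_k$ and $I=\{0,d_1,\dots,d_k\}$. If real numbers $(m_e)_{e\in I}$ satisfy \eqref{eq:trivial} and the chain condition, then there is a convex body $C\subset\R^n$ with pattern $(d_1,\dots,d_k)$ such that $m_e(C)=m_e$ for all $e\in I$.
\end{theorem}

The proof uses three lemmas. The first covers a boundary, apart from a reserved set, by faces of the dimensions $e_r$ whose unions are small. The second produces Cantor families of faces with exactly the required dimensions. The third places these families on a convex body, where they serve as the reserved set.

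Throughout this section
$$
\rho_i=2^{-(2i)!},\qquad \eta_i=2^{-(2i+1)!}\qquad(i\ge1).
$$
Given a sequence of affine subspaces $L_1,L_2,\dots$ and an integer $s\ge0$, let $\Lambda_s$ be the set of points $x$ such that $\dist(x,L_i)\le\eta_i$ and $\dim L_i\le s$ for infinitely many $i$. In a bounded region, the $\eta_i$-neighbourhood of such an $L_i$ is covered by $O(\eta_i^{-s})$ balls of radius $\eta_i$. Since $\sum_i\eta_i^\eps<\infty$ for every $\eps>0$, we have $\dH\Lambda_s\le s$.

\begin{lemma}\label{lem:fill}
Let $n=e_0>e_1>\dots>e_t=0$ be integers, $t\ge1$. Let $K_0\subset\R^n$ be a convex body, and let $Z\subset\partial K_0$ be closed, possibly empty, with all points of $\partial K_0\setminus Z$ extreme. Then there are a convex body $C$ with $Z\subset C\subset K_0$ and affine subspaces $L_i$ disjoint from $\inte C$ with the following property. Every proper face of $C$ not contained in $Z$ has dimension $e_r$ for some $r\ge1$, and is contained in $\Lambda_{n-r}$.
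\end{lemma}

Faces of a chosen dimension will be created by intersecting with cylinders, as in \cite{RT}. We alternate this operation with polyhedral approximation infinitely often. A fixed flag of subspaces keeps the directions of the cylinders compatible.

\begin{proof}
Choose subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_t=E$ of $\R^n$ with $\dim E_r=n-e_r-r$. This is possible because these numbers do not decrease. The \emph{level} of a subspace $U$ is
$$
\lev U=\dim(U+E)-\dim E\in\{0,\dots,t\}.
$$
Call $U$ \emph{admissible} if $U\cap E=E_r$, where $r=\lev U$. In that case $\dim U^\perp=e_r$. Both $\{0\}$ and $\R^n$ are admissible.

Fix a closed ball $B_0\subset\inte K_0$. A \emph{stage} consists of a convex body $K\supset Z\cup B_0$ and a countable family of compact \emph{zones} $N_\alpha\subset K\setminus(Z\cup B_0)$, locally finite in $\R^n\setminus Z$. Each zone is labelled by a nonzero admissible subspace $U_\alpha$, and we require:
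\begin{itemize}
\item[(S1)] if two zones meet, then one of their labels contains the other;
\item[(S2)] for each $x\in\partial K\setminus Z$ there are an index $\alpha$ and an affine function $h$ with $\nabla h\in U_\alpha$, $h(x)>0$ and $K\cap\{h\ge0\}\subset N_\alpha$.
\end{itemize}
To make $K_0$ a stage, cover $\partial K_0\setminus Z$ by a family of open balls that is locally finite in $\R^n\setminus Z$ and whose closures miss $Z\cup B_0$. The zones are the intersections of these closures with $K_0$, all labelled $\R^n$. An extreme point in one of the balls $V$ can be strictly separated from $\conv(K_0\setminus V)$, which gives (S2).

Suppose we are given a stage $K$, a number $\eps>0$ and an infinite set of positive integers. We construct a stage $K'\subset K$ with $K'\setminus Z\subset\inte K$, with zones $N'_\sigma$ and labels $U'_\sigma$, such that:
\begin{itemize}
\item[(R1)] each $N'_\sigma$ lies in some $N_\alpha$ with $U'_\sigma\subset U_\alpha$;
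\item[(R2)] each $x\in K\setminus K'$ lies in some $N_\alpha$ with $(x+U_\alpha^\perp)\cap K'=\emptyset$;
\item[(R3)] if $x\in N'_\sigma$, then $K'\cap(x+(U'_\sigma)^\perp)\subset N'_\sigma$, and $x\pm v\in K'$ implies $\dist(v,(U'_\sigma)^\perp)\le\eps$;
\item[(R4)] $N'_\sigma$ lies within distance $\eta_{i(\sigma)}$ of an affine subspace $L_{i(\sigma)}$ that misses $\inte K'$ and has dimension at most $n-\lev U'_\sigma$. The indices $i(\sigma)$ are distinct members of the given set.
\end{itemize}

\emph{Step 1: flat cuts.} Replacing $h$ by $3h/h(x)-2$, we may strengthen the inclusion in (S2) to $K\cap\{h\ge-2\}\subset N_\alpha$. Cover each compact set $\partial K\cap N_\beta$ by finitely many of the sets $\{h>0\}$ belonging to its points. We obtain a countable family of functions $h$, each assigned to a zone $N_{\alpha(h)}$. Each zone is used finitely often, because it meets finitely many zones.

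Well-order the family so that $\dim U_{\alpha(h)}$ does not decrease. In this order, add to each $h$ an affine function with gradient in $U_{\alpha(h)}$ and with values in $[0,1]$ on $K$, chosen so that the following holds.
\begin{itemize}
\item[(G)] If $W$ is spanned by finitely many earlier gradients and $\nabla h\in W+E$, then $U_{\alpha(h)}\subset W+E$.
\end{itemize}
This only requires avoiding countably many proper subspaces of $U_{\alpha(h)}$. The sets $\{h>0\}$ still cover $\partial K\setminus Z$, and
\begin{equation}\label{eq:margin}
K\cap\{h\ge-1\}\subset N_{\alpha(h)}.
\end{equation}
Let $P$ be the set of points of $K$ at which every $h$ is nonpositive. Then $Z\cup B_0\subset P$ and $P\setminus Z\subset\inte K$.

Let $\Sigma$ be the family of nonempty sets $P\cap\{h_1=\dots=h_p=0\}$ with $p\ge1$. Its members are faces of $P$ disjoint from $Z$. It is countable, locally finite in $\R^n\setminus Z$, and closed under nonempty intersections.

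\emph{Step 2: new labels.} For $\sigma\in\Sigma$, list in order all the functions $h_1,\dots,h_p$ that vanish on $\sigma$. By (S1) their labels satisfy $U_1\subset\dots\subset U_p$. Let $W_j$ be the span of $\nabla h_1,\dots,\nabla h_j$, and put $S_j=W_j+E_{\lev W_j}$. We claim that $S_j$ is admissible and contained in $U_j$.

Start with $S_0=\{0\}$, and suppose that $S_{j-1}\subset U_j$ is admissible of level $r$. If $\nabla h_j\notin W_{j-1}+E$, then $\lev U_j\ge r+1$, so $E_{r+1}\subset U_j$. Hence
$$
S_j=S_{j-1}+\R\nabla h_j+E_{r+1}\subset U_j .
$$
This space has level $r+1$ and dimension $r+1+\dim E_{r+1}$, so it is admissible. If $\nabla h_j\in W_{j-1}+E$, then (G) gives $\lev U_j=r$. Admissible spaces of equal level have equal dimension, so $U_j=S_{j-1}=S_j$. This proves the claim.

Put $U'_\sigma=S_p$ and $\alpha(\sigma)=\alpha(h_p)$. Then $U'_\sigma\subset U_{\alpha(\sigma)}$, and $U'_\sigma\ne\{0\}$ by (G). The formula for $S_p$ shows that
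\begin{equation}\label{eq:monotone}
\tau\subset\sigma\quad\Longrightarrow\quad U'_\sigma\subset U'_\tau\qquad(\sigma,\tau\in\Sigma).
\end{equation}
Assign distinct indices $i(\sigma)$ from the given set, and let $L_{i(\sigma)}=\{h_1=\dots=h_p=0\}$. This subspace misses $\inte P$ and has dimension $n-\dim W_p\le n-\lev U'_\sigma$.

\emph{Step 3: curved cuts.} Let $\pi_\sigma$ be the orthogonal projection onto $U'_\sigma$. For a number $c_\sigma>0$ put
\begin{gather*}
g_\sigma(x)=h_1(x)+\dots+h_p(x)+c_\sigma(1+|\pi_\sigma x|^2),\\
\Gamma_\sigma=P\cap\{g_\sigma\ge-c_\sigma\eps^2\}.
\end{gather*}
The convex function $g_\sigma$ is positive on $\sigma$ and invariant under translations in $(U'_\sigma)^\perp$. As $c_\sigma\downarrow0$, the compact sets $\Gamma_\sigma$ decrease to $\sigma$. Using \eqref{eq:margin}, we take $c_\sigma$ so small that $\Gamma_\sigma$ lies in $N_{\alpha(\sigma)}$ and within $\eta_{i(\sigma)}$ of $\sigma$.

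We impose one more requirement for each pair $\sigma,\sigma'$ neither of which contains the other. If they are disjoint, then $\Gamma_\sigma\cap\Gamma_{\sigma'}=\emptyset$. If $\tau=\sigma\cap\sigma'\neq\emptyset$, then $\Gamma_\sigma\cap\Gamma_{\sigma'}\subset\{g_\tau>0\}$. By compactness this holds once $c_\sigma$ and $c_{\sigma'}$ are below a threshold depending only on the pair and on $c_\tau$. It holds automatically unless $N_{\alpha(\sigma)}$ meets $N_{\alpha(\sigma')}$, so each $\sigma$ is subject to finitely many thresholds. Since $\tau$ has smaller dimension than both $\sigma$ and $\sigma'$, all the numbers $c_\sigma$ can be chosen by induction on $\dim\sigma$.

Define
$$
K'=P\cap\bigcap_{\sigma\in\Sigma}\{g_\sigma\le0\},\qquad N'_\sigma=\Gamma_\sigma\cap K'.
$$
Then $K'\supset Z\cup B_0$, the new zones are locally finite in $\R^n\setminus Z$, and (R1) and (R4) hold. Two new zones can meet only if the corresponding faces are nested, so \eqref{eq:monotone} gives (S1).

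At a point $x\in K'\setminus Z$ every $h$ is negative, so $x\in\inte P$ by local finiteness. If also $x\in\partial K'$, then, again by local finiteness, $g_\sigma(x)=0$ for some $\sigma$. The affine function $\langle\nabla g_\sigma(x),\cdot-x\rangle+c_\sigma\eps^2$ then verifies (S2).

A point of $K\setminus K'$ either has some $h>0$, or lies in $P$ and has some $g_\sigma>0$. Thus (R2) holds with $\alpha=\alpha(h)$ or $\alpha=\alpha(\sigma)$. The first part of (R3) follows from the invariance of $g_\sigma$. The second follows from
$$
0\ge\tfrac12\bigl(g_\sigma(x+v)+g_\sigma(x-v)\bigr)=g_\sigma(x)+c_\sigma|\pi_\sigma v|^2\ge c_\sigma(|\pi_\sigma v|^2-\eps^2).
$$

\emph{Step 4: the limit.} Iterate to obtain stages $K_0\supset K_1\supset\cdots$, using $\eps=1/\nu$ for $K_\nu$ and disjoint sets of indices for different $\nu$. For each unused index let $L_i$ be a point outside $K_0$. Put $C=\bigcap_\nu K_\nu$. This set contains $Z\cup B_0$.

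Let $F$ be a proper face of $C$ not contained in $Z$, and choose $x\notin Z$ in its relative interior. Let $U^\nu$ be the largest label of a zone of stage $\nu$ containing $x$, or $\{0\}$ if there is no such zone. By (R1) these spaces decrease. So they equal a fixed admissible space $U$ for all $\nu\ge\nu_0$.

Take a ball $V\subset K_{\nu_0}$ centred at $x$ that meets only those zones of stage $\nu_0$ which contain $x$. We claim that $V\cap(x+U^\perp)\subset C$. Otherwise some $x'$ in this set belongs to $K_\nu\setminus K_{\nu+1}$ with $\nu\ge\nu_0$. Take the zone $N_\alpha\ni x'$ given by (R2). By (R1) it lies in a zone of stage $\nu_0$ whose label contains $U_\alpha$. That zone meets $V$, so $U_\alpha\subset U$. Hence $x\in x'+U_\alpha^\perp$, which contradicts $x\in K_{\nu+1}$.

Since $x\in\partial C$, the claim shows that $U\neq\{0\}$, so $r=\lev U\ge1$. By (R3), $x\pm v\in C$ implies $v\in U^\perp$. Therefore $\aff F=x+U^\perp$ and $\dim F=e_r$. By (R3) again, at every stage $\nu>\nu_0$ the whole of $F$ lies in a zone labelled $U$. Now (R4) gives $F\subset\Lambda_{n-r}$.
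\end{proof}

The product of a face with a Cantor set would enlarge the unions of its lower-dimensional faces too. We avoid this by tilting the copies so that, at suitable scales, they nearly coincide over $L_i$.

\begin{lemma}\label{lem:cantor}
Let $Q\subset\R^e$, $e\ge1$, be a convex body of diameter at most $1/2$, and let $L_i$ be affine subspaces of $\R^e$ disjoint from $\inte Q$. Let $M\ge0$ be an integer and $m\in[e,e+M]$. There is a compact set $Y\subset\R^e\times\R^M$ that is a disjoint union of graphs of affine maps $Q\to\R^M$, called \emph{pieces}, such that:
\begin{itemize}
\item[(a)] $\dH Y=m$;
\item[(b)] there are countably many hyperplanes disjoint from $Y$ such that any two pieces are separated by one of them;
\item[(c)] $\dH\bigl(Y\cap(\Lambda_s\times\R^M)\bigr)\le s$ for every integer $s\ge0$.
\end{itemize}
For $e=0$, with $Q$ a point, there is such a set satisfying (a) and (b).
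\end{lemma}

\begin{proof}
If $m=e$, a single piece will do. Otherwise put $\theta=(m-e)/M\in(0,1]$. Choose an affine function $\ell_i$ with unit gradient that vanishes on $L_i$ and is nonnegative on $Q$. Put $w_i=\eta_i+\ell_i-\min_Q\ell_i$. For $y\in Q$ we have
\begin{equation}\label{eq:w}
\eta_i+\dist(y,\partial Q)\le w_i(y)\le\min\{1,\ \eta_i+\dist(y,L_i)\}.
\end{equation}
If $e=0$, put $w_i=1$. Define integers
$$
R_i=\frac{\rho_i\eta_i}{4\rho_{i+1}},\qquad b_i=\lceil R_i^\theta\rceil\le R_i,\qquad \Pi_i=b_1\cdots b_i,\qquad \Pi_0=1 .
$$
Then $\Pi_{i-1}\le1/\rho_i$ and $\log\Pi_i/\log(1/\rho_{i+1})\to\theta$.

For a sequence $a$ of digits $a_i\in\{0,\dots,b_i-1\}$, consider the affine function
$$
\zeta_a(y)=\sum_{i\ge1}\frac{a_i}{b_i}\,\rho_iw_i(y),
$$
and let $\zeta_a^i$ be its $i$th partial sum. All these functions are $1$-Lipschitz, and $0\le\zeta_a-\zeta_a^i\le2\rho_{i+1}$ on $Q$. Let $Y$ be the union of the graphs over $Q$ of all maps whose $M$ coordinates are functions $\zeta_a$. It is compact.

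Suppose that $a$ and $a'$ first differ at a position $j\le i$, with $a_j<a'_j$. Then on $Q$
\begin{equation}\label{eq:gap}
\zeta_{a'}^i-\zeta_a^i\ge\rho_iw_i/b_i\ge4\rho_{i+1}.
\end{equation}
This is clear if $j=i$. If $j<i$, the difference is at least $4\rho_{j+1}-2\rho_{j+1}\ge\rho_i$. It follows that the graphs are disjoint. Writing points as $(y,z_1,\dots,z_M)$, we also see that the hyperplanes $z_l=\zeta_a^i(y)+3\rho_{i+1}$ give (b).

The set $Y$ is covered by $O(\Pi_i^M\rho_{i+1}^{-e})$ balls of radius $\rho_{i+1}$, so $\dH Y\le m$. For the lower bound, fix $\theta'\in(0,\theta)$. Choose $y$ uniformly from a closed ball in $\inte Q$, and choose all digits uniformly and independently. On this ball the $w_i$ have a common positive lower bound. Let $\rho_{i+1}\le\rho<\rho_i$. By \eqref{eq:gap}, for fixed $y$ the probability that $\zeta_a(y)$ lies in a given interval of length $2\rho$ is
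$$
O\Bigl(\frac{1+\rho b_i/\rho_i}{\Pi_i}\Bigr)=O\Bigl(\rho_{i+1}^{\theta'}+\frac{\rho}{\rho_i}\rho_i^{\theta'}\Bigr)=O(\rho^{\theta'}).
$$
The resulting measure on $Y$ gives mass $O(\rho^{e+M\theta'})$ to balls of radius $\rho$. The mass distribution principle \cite[Chapter~4]{Falconer} yields (a).

Finally, if $y\in Q$ and $\dist(y,L_i)\le\eta_i$, then $|\zeta_a(y)-\zeta_a^{i-1}(y)|\le3\eta_i$ by \eqref{eq:w}. When $\dim L_i\le s$, the part of $Y$ over these points is therefore covered by $O(\Pi_{i-1}^M\eta_i^{-s})$ balls of radius $\eta_i$. Since $\Pi_{i-1}\le\eta_i^{-1/(2i+1)}$, the series $\sum_i\Pi_{i-1}^M\eta_i^\eps$ converges for every $\eps>0$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:place}
Let $n\ge2$. Suppose we are given finitely many nonempty compact sets in $\R^{n-1}$, each partitioned into compact convex pieces with property (b) of Lemma~\ref{lem:cantor}. Then they have disjoint bi-Lipschitz images in the boundary of a convex body $K_0\subset\R^n$, such that every piece is mapped affinely onto a face of $K_0$ and all remaining boundary points are extreme.
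\end{lemma}

\begin{proof}
Let $Y$ be one of the sets, scaled to lie close to the origin. Write its separating hyperplanes as $\{\lambda_l=0\}$. Scale the affine functions $\lambda_l$ so that the sum of the absolute values of all their coefficients is small. Put
$$
\varphi=\sum_l|\lambda_l|,\qquad a_x=\sum_l\operatorname{sgn}(\lambda_l(x))\,\lambda_l\quad(x\in Y).
$$
The affine function $a_x$ depends continuously on $x\in Y$. For $x'\in Y$ we have $a_x(x')\le\varphi(x')$, with equality exactly when $x$ and $x'$ lie in the same piece. The map $x\mapsto\hat x=(x,1-\varphi(x))$ is bi-Lipschitz and affine on each piece. Put $u(\hat x)=(\nabla a_x,1)/(1-a_x(0))$. Both $\hat x$ and $u(\hat x)$ are as close as we wish to $(0,\dots,0,1)$.

Rotate the images of the different sets, together with their vectors $u$, towards different unit vectors. We obtain a compact set $Z$ and a continuous map $u:Z\to\R^n$ such that $|z|<2$, $|u(z)|<2$ and $\langle u(z),z'\rangle\le1$ for $z,z'\in Z$. Equality holds exactly when $z$ and $z'$ lie in the same piece.

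Let $D=\conv(Z\cup\{|x|\le1/2\})$. Then $D\cap\{\langle u(z),\cdot\rangle=1\}$ is the piece containing $z$. Write $D$ as the intersection of a sequence of Euclidean balls, with gauge functions $\beta_l$, and define
\begin{gather*}
\gamma_0(x)=\max\Bigl\{\frac{|x|}2,\ \max_{z\in Z}\langle u(z),x\rangle\Bigr\},\\
\gamma=\sum_{l\ge1}2^{-l}\max\{\gamma_0,\beta_l\},\qquad K_0=\{\gamma\le1\}.
\end{gather*}
Then $K_0$ is a convex body and $Z\subset\partial K_0$. Let $x\in\partial K_0$. If $\gamma_0(x)=1$, then every $\beta_l(x)\le1$, so $x\in D$ and hence $x\in Z$. In particular, the supporting hyperplane $\{\langle u(z),\cdot\rangle=1\}$ meets $K_0$ exactly in the piece containing $z$.

If $\gamma_0(x)<1$, then some $\beta_l$ exceeds $\gamma_0$ near $x$. Suppose that $x$ were the midpoint of a short segment in $K_0$. Then $\gamma$ would be constant on the segment, and so $\beta_l$ would be affine on it. The gauge of a ball is affine only on radial segments, and $\gamma$ is not constant on these. Hence $x$ is extreme.
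\end{proof}

We now use Lemma~\ref{lem:fill} twice: first to make a model of each face, and then to complete the boundary around the copies of these models.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=1$ take a segment. Let $n\ge2$, and fix a chain satisfying \eqref{eq:chain}. For $e\in I$ with $0<e<n$, let $j$ be the first index with $e_j<e$. Apply Lemma~\ref{lem:fill} to a small ball in $\R^e$, with $Z=\emptyset$ and the chain $e>e_j>\dots>e_t$. Every proper face of the resulting body $Q_e$ has dimension $e_r$ for some $r\ge j$ and lies in the corresponding set $\Lambda_{e-(r-j+1)}$. Since $e\le e_{j-1}\le n-j+1$, we have
\begin{equation}\label{eq:room}
e-(r-j+1)\le n-r.
\end{equation}
Let $Q_0$ be a point.

For each $e\in I\setminus\{n\}$, Lemma~\ref{lem:cantor} gives a union $Y_e\subset\R^{n-1}$ of affine copies of $Q_e$ with $\dH Y_e=m_e$. Place these sets on a body $K_0$ by Lemma~\ref{lem:place}, and let $Z$ be the union of their images. Apply Lemma~\ref{lem:fill} to $K_0$, $Z$ and the full chain, and call the resulting body $C$.

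Every piece is a face of $C$, because $Z\subset C\subset K_0$. A face contained in $Z$ is a face of any piece that meets its relative interior. So the proper faces of $C$ are of three kinds.
\begin{enumerate}
\item The pieces. For each $e\in I\setminus\{n\}$, the union of those of dimension $e$ has Hausdorff dimension $m_e$.
\item Proper faces of pieces. Their dimensions are among the $e_r$. By Lemma~\ref{lem:cantor}(c) and \eqref{eq:room}, the union of those of dimension $e_r$ has Hausdorff dimension at most $n-r$.
\item Faces not contained in $Z$. By Lemma~\ref{lem:fill} the same two statements hold for them.
\end{enumerate}
As $n-r\le m_{e_r}$, the body $C$ has the required pattern and $m_e(C)=m_e$ for all $e\in I$.
\end{proof}

\section{Constraints on fractal convex sets}

We now show that for many patterns there are no other possibilities.

\begin{theorem}\label{thm:converse}
Let $C\subset\R^n$ be a convex body with pattern $(d_1,\dots,d_k)$.
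\begin{itemize}
\item[(i)] Suppose that the pattern contains every integer $e$ with $\max\{2d_1,3\}\le e\le n$. Then $(m_e(C))_{e\in I}$ satisfies the chain condition.
\item[(ii)] Suppose that fewer than $\max\{d_1,2\}$ of the integers between $d_1$ and $n$ are missing from the pattern. Then for $0\le j<k$ the union of the faces of dimension at most $d_j$ has Hausdorff dimension at least $n-k+j$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:main}, both parts are exact. For the patterns in (i), a vector occurs if and only if it satisfies \eqref{eq:trivial} and the chain condition. For those in (ii), the possible dimensions of the unions are exactly the nondecreasing sequences $s_j\in[n-k+j,n-1]$, $0\le j<k$.

The idea is that the relative boundaries of a family of faces should lose only one dimension compared with the faces. For a smooth family, a greater loss requires the Jacobian of the family to vanish on these boundaries. That Jacobian is the determinant of a symmetric matrix depending affinely on the point of the face. Our first lemma rules out such vanishing when the matrix is small.

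A \emph{pencil of size $M$} on a compact convex set $F$ is an affine map $A$ from $\aff F$ to the real symmetric $M\times M$ matrices that is positive definite on the relative interior of $F$. We allow $M=0$, and regard the empty matrix as positive definite. The proof below uses the familiar link between faces and kernels \cite{RG}.

\begin{lemma}\label{lem:small}
Suppose that $\dim F>0$ and that all faces of $F$ of positive dimension have dimension at least $d$. Then every pencil on $F$ of size $M<\max\{d,2\}$ is positive definite at some relative boundary point of $F$.
\end{lemma}

\begin{proof}
For $M\le1$ this is clear, since an affine function attains its maximum on the relative boundary. Otherwise $M<d$. Suppose that the pencil $A$ is singular on the whole relative boundary. Then $F=\{x\in\aff F:A(x)\succeq0\}$.

Let $G$ be a face of least positive dimension. Its relative boundary consists of extreme points. The kernel of $A$ is a fixed space $N$ on the relative interior of $G$, and contains $N$ on all of $G$. Restricting to $N^\perp$ gives a pencil $A'$ on $G$ of size at most $M$. It is singular at each relative boundary point of $G$, since otherwise a neighbourhood of that point in $\aff G$ would lie in $F\cap\aff G=G$.

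The kernels of $A'$ at two distinct relative boundary points meet trivially, because the midpoint is in the relative interior. Near a relative boundary point where the rank is largest, choose a unit kernel vector continuously. This gives a continuous injection from an open subset of a sphere of dimension $\dim G-1$ into a sphere of dimension at most $M-1$. Invariance of domain gives $\dim G\le M<d$, a contradiction.
\end{proof}

Families of faces need not be smooth, so we need a substitute for the Jacobian computation. It is Lemma~\ref{lem:pencil} below. As in the work of Caravenna and Daneri \cite{CD}, we compare parallel sections by moving along faces. We use two known results.

The first is Larman's theorem \cite{Larman} (see also \cite{CD}): the union of the relative boundaries of the proper faces of a convex body has surface measure zero.

The second concerns the Monge--Amp\`ere measure $\mu_h(\beta)=|\partial h(\beta)|$ of a convex function $h$ on an open convex subset of $\R^M$. Here $|\cdot|$ applied to a set is Lebesgue measure. This is a Borel measure, with density $\det D^2h$ when $h$ is smooth. It satisfies $\mu_{h+h'}\ge\mu_h$ for convex $h'$, and it is weakly continuous under locally uniform convergence of $h$. See \cite[Chapter~2]{Figalli}.

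We begin with a covering lemma, whose proof adapts the cap covering method of \cite{ELR,BL}. Let $f:\R^M\to\R\cup\{\infty\}$ be a closed convex function with bounded domain, and let $h$ be its conjugate. Let $\omega$ be a compact set of positive measure such that, for all $s\in\omega$, $f$ is differentiable at $s$ and $h$ is differentiable at $p_s=\nabla f(s)$. For $s\in\omega$ and $\delta>0$ put
$$
\varphi_s(z)=f(z)-f(s)-\langle p_s,z-s\rangle,\qquad S=\{\varphi_s\le\delta\}.
$$
Let $B$ be the closed unit ball. By John's theorem there is a linear map $T$ with $M^{-1/2}TB\subset S-S\subset TB$. Thus $|\det T|$ and $|S|$ agree up to factors depending only on $M$. Put $\Phi(q)=p_s+\delta T^{-\top}q$. By convexity $\varphi_s(z)\ge\delta|T^{-1}(z-s)|$ outside $S$, and hence
\begin{equation}\label{eq:section}
\partial h(\Phi(q))\subset S\qquad(|q|<1).
\end{equation}

\begin{lemma}\label{lem:caps}
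In this setting there are $c>0$, points $s_j\in\omega$ and numbers $\delta_j>0$ for which the corresponding $S_j$ and $\Phi_j$ satisfy
$$
\operatorname{diam}S_j\to0,\qquad |S_j\setminus\omega|/|S_j|\to0,\qquad \mu_h(\Phi_j(B/2))\ge c|S_j|.
$$
\end{lemma}

\begin{proof}
The map $s\mapsto p_s$ is continuous on $\omega$, and $\varphi_s$ vanishes only at $s$. By compactness, $\operatorname{diam}S\to0$ as $\delta\to0$, uniformly in $s$.

Fix $\delta$. Choose points $s_1,s_2,\ldots\in\omega$ for as long as possible, subject to $p_{s_i}\notin\Phi_l(B/2)$ for $l<i$. The process stops, because each $\Phi_l(B/2)$ contains a ball of fixed radius about $p_{s_l}$. Consequently
$$
\sum_i\mu_h(\Phi_i(B/2))\ge|\omega|.
$$

Let $S_i^\eps=\{z:z+\eps(S_i-S_i)\subset S_i\}$. A convex body $S$ with centroid $0$ satisfies $-S\subset MS$, so $|S_i\setminus S_i^\eps|\le M(M+1)\eps|S_i|$. We claim that the number of sets $S_i^\eps$ containing a given point $z$ is bounded in terms of $\eps$ and $M$. Consider only the indices of these sets, and put
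$$
W=\{v:f(z+v)+f(z-v)-2f(z)\le2\delta\}.
$$
This symmetric convex body contains every $\eps(S_i-S_i)$. For $v\in W$ we have $0\le\varphi_{s_i}(z+v)\le4\delta$, while $0\le\varphi_{s_i}(z)\le\delta$. Therefore, for $l<i$,
$$
\frac{\eps\delta}{2\sqrt M}\le\max_{v\in W}\langle p_{s_i}-p_{s_l},v\rangle\le5\delta .
$$
A volume comparison in the norm dual to $W$ proves the claim.

Taking one small fixed $\eps$ gives $\sum_i|S_i|\le c_1$, with $c_1$ independent of $\delta$. For arbitrary $\eps$ we then get
$$
\sum_i|S_i\setminus\omega|\le M(M+1)\eps c_1+c(\eps)\Bigl|\bigcup_iS_i\setminus\omega\Bigr|.
$$
As $\omega$ is compact, the last measure tends to zero with $\delta$. So $\sum_i|S_i\setminus\omega|\le\gamma(\delta)$ for some positive $\gamma(\delta)\to0$. Comparing the three sums, we find an index $i$ with
$$
|S_i|+\frac{|S_i\setminus\omega|}{\gamma(\delta)}\le\frac{c_1+1}{|\omega|}\,\mu_h(\Phi_i(B/2))\le\frac{c_1+1}{|\omega|}\,|S_i|,
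$$
where the last inequality is \eqref{eq:section}. Let $\delta\to0$.
\end{proof}

We use the convention $\dH\emptyset=-\infty$.

\begin{lemma}\label{lem:pencil}
Let $C\subset\R^n$ be a convex body, $O$ a nonempty relatively open subset of $\partial C$, and $\mathcal X$ a finite family of subsets of $\R^n$. There are a proper face $F$ meeting $O$ and a pencil $A$ on $F$ of size $n-1-\dim F$ such that
$$
\dH\{x\in X\cap F:\rank A(x)\ge r\}\le\dH X-r
$$
for all $X\in\mathcal X$ and all integers $r\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of faces.} The smallest face $F(x)$ containing $x$ is a Borel function of $x$ in the Hausdorff metric. Indeed, it is the limit as $l\to\infty$ of the upper semicontinuous maps $x\mapsto\{x'\in C:x+(x-x')/l\in C\}$. Choose $e$ such that $\dim F(x)=e$ on a subset of $O$ of positive surface measure, and put $M=n-1-e$. If $M=0$, any of these faces will do. Assume $M\ge1$.

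For each such $x$ there is a nonempty open set of linear coordinate systems $(y,z,\tau)\in\R^e\times\R^M\times\R$ in which $y$ is injective on $F(x)$ and the positive $\tau$-direction at $x$ enters $\inte C$. By separability, one system works on a set of positive measure. Put
$$
f_y(z)=\min\{\tau:(y,z,\tau)\in C\},\qquad h_y=f_y^*,
$$
for $y$ in the projection of $C$. The function $h_y(p)$ is finite, convex in $p$ and concave in $y$.

By Fubini's theorem and a translation, there is a set $\omega\subset\R^M$ of positive measure such that for $s\in\omega$ the point $(0,s,f_0(s))$ lies in $O$ and has smallest face
$$
F_s=\{(y,z_s(y),\tau_s(y)):y\in D_s\}.
$$
Here $z_s$ and $\tau_s$ are affine and $0\in\inte D_s$. This point is extreme in the section $C\cap\{y=0\}$. By Larman's theorem for that section, we may discard a null set and assume that $f_0$ is differentiable at $s$ and that $\partial h_0(p_s)=\{s\}$, where $p_s=\nabla f_0(s)$. By Lusin's theorem we may also assume that $\omega$ is compact, that $F_s$ is continuous in $s$, and that all $D_s$ contain a ball $\{|y|\le a\}$. The maps $z_s$ are then uniformly Lipschitz.

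Choose $\kappa>1$ so that $y'=-y/(\kappa-1)$ has norm at most $a/2$ for all $y$ in the projection of $C$. Note that $0=\kappa^{-1}y+(1-\kappa^{-1})y'$. Put $\ell_s(y,p)=\langle p,z_s(y)\rangle-\tau_s(y)$. The function $h_y(p)-\ell_s(y,p)$ is nonnegative and concave in $y\in D_s$, so
\begin{equation}\label{eq:harnack}
0\le h_y(p)-\ell_s(y,p)\le\kappa\bigl(h_0(p)-\ell_s(0,p)\bigr)\qquad(y\in D_s).
\end{equation}
The right side is $o(|p-p_s|)$. Hence $\nabla h_y(p_s)=z_s(y)$, and the function
$$
\bar h_y=\kappa^{-1}h_y+(1-\kappa^{-1})h_{y'}
$$
has gradient $s$ at $p_s$. Also $\mu_{h_y}\le\kappa^M\mu_{\bar h_y}$. By the Radon--Nikodym theorem, for each $y$ there is a Borel function $J_y:\omega\to[0,\kappa^M]$ such that
\begin{equation}\label{eq:J}
\begin{gathered}
\mu_{h_0}(p_\beta)=\mu_{\bar h_y}(p_\beta)=|\beta|,\\
\mu_{h_y}(p_\beta)=|\{z_s(y):s\in\beta\}|=\int_\beta J_y(s)\,ds
\end{gathered}
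\end{equation}
for all Borel sets $\beta\subset\{s\in\omega:y\in D_s\}$. Here $p_\beta=\{p_s:s\in\beta\}$.

\emph{Step 2: coverings.} This step follows the usual proof of Eilenberg's inequality. For each nonempty $X\in\mathcal X$ and each rational $\sigma>\dH X$, choose closed balls $B_i$ of radii $t_i\in(0,a/4]$ that cover every point of $X$ infinitely often, with $\sum_it_i^\sigma<\infty$. Put $\lambda_i=2t_i/a$. Let $y_i$ be $1-\lambda_i$ times the $y$-coordinate of the centre of $B_i$, and let $\beta_i=\{s\in\omega:F_s\cap B_i\neq\emptyset\}$. If $y$ is the $y$-coordinate of a point of $F_s\cap B_i$, then
\begin{equation}\label{eq:inward}
y_i=(1-\lambda_i)y+\lambda_iv\quad\text{with }|v|\le a/2 .
\end{equation}
Thus $y_i\in\inte D_s$ for $s\in\beta_i$, and all these points $z_s(y_i)$ lie in one ball of radius $O(t_i)$. By \eqref{eq:J}, $\int_{\beta_i}J_{y_i}=O(t_i^M)$. It follows that for almost every $s$
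\begin{equation}\label{eq:sum}
\sum_{i:\,s\in\beta_i}t_i^{\sigma-M}J_{y_i}(s)<\infty .
\end{equation}
Let $\mathcal Y$ be the countable set of all points $y_i$, for all $X$ and $\sigma$. Shrink $\omega$ to a compact set of positive measure on which all the sums \eqref{eq:sum} are finite and all the functions $J_y$, $y\in\mathcal Y$, are continuous.

\emph{Step 3: rescaling.} Apply Lemma~\ref{lem:caps} to $f_0$ and $\omega$. We may assume that $s_j\to s_*\in\omega$. Put $F=F_{s_*}$ and $D=D_{s_*}$. For large $j$, any given compact subset of $\inte D$ lies in $D_s$ for all $s\in S_j\cap\omega$. For $|q|<1$ define
$$
H_j(y,q)=\delta_j^{-1}\bigl(h_y(\Phi_j(q))-\ell_{s_j}(y,\Phi_j(q))\bigr).
$$
By \eqref{eq:section}, $0\le H_j(0,q)\le1$. By \eqref{eq:harnack}, $0\le H_j\le\kappa$ for $y\in D_{s_j}$. These functions are concave in $y$ and convex in $q$. So a subsequence converges locally uniformly on $\inte D\times\inte B$ to a function $H$.

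We claim that $H$ is affine in $y$. Fix $q$ and $\eps\in(0,1)$, and write $p=\Phi_j(q)$. The concave function $z\mapsto\langle p,z\rangle-f_0(z)$ attains its maximum $h_0(p)$ in $S_j$, and oscillates by at most $2\delta_j$ on $S_j$. Shrink $S_j$ by the factor $\eps$ towards a maximum point. For large $j$ the smaller set contains some $s\in\omega$, and then $h_0(p)-\ell_s(0,p)\le2\eps\delta_j$. By \eqref{eq:harnack}, $H_j(\cdot,q)$ is within $2\kappa\eps$ of an affine function on $D_s$. This proves the claim.

Fix $y\in\mathcal Y\cap\inte D$. Let $\nu_j$, $\nu_j^y$ and $\bar\nu_j$ be the Monge--Amp\`ere measures on $\inte B$ of the functions
$$
H_j(0,\cdot),\qquad H_j(y,\cdot),\qquad \kappa^{-1}H_j(y,\cdot)+(1-\kappa^{-1})H_j(y',\cdot).
$$
They are the pullbacks under $\Phi_j$ of $\mu_{h_0}$, $\mu_{h_y}$ and $\mu_{\bar h_y}$, divided by $|\det T_j|$. Put $\Omega_j=\Phi_j^{-1}(p_\omega)\cap\inte B$. By \eqref{eq:section} and Lemma~\ref{lem:caps}, the total mass of $\nu_j$ is bounded, its mass outside $\Omega_j$ tends to zero, and $\nu_j(B/2)$ is bounded away from zero.

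Fix a continuous function $\psi\ge0$, compactly supported in $\inte B$ and equal to $1$ on $B/2$. Since $H$ is affine in $y$, both $\nu_j$ and $\bar\nu_j$ converge weakly to $\mu_{H(0,\cdot)}$. They agree on $\Omega_j$ by \eqref{eq:J}. So the integral of $\psi$ outside $\Omega_j$ tends to zero for $\bar\nu_j$, and therefore also for $\nu_j^y\le\kappa^M\bar\nu_j$. On $\Omega_j$ the density of $\nu_j^y$ with respect to $\nu_j$ takes values $J_y(s)$ with $s\in S_j\cap\omega$, and these tend uniformly to $J_y(s_*)$. Hence
\begin{equation}\label{eq:ratio}
J_y(s_*)=\frac{\int\psi\,d\mu_{H(y,\cdot)}}{\int\psi\,d\mu_{H(0,\cdot)}}\qquad(y\in\mathcal Y\cap\inte D),
\end{equation}
and the denominator is positive.

\emph{Step 4: the pencil.} The pencils $A$ of size $M$ on $D$ with $A(0)=\Id$ form a compact set, because $0\in\inte D$. So the convex hull $\mathcal P$ of their determinants is a compact set of polynomials of degree at most $M$.

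Mollify $H$ in $q$ at scale $\eps$ and add $\eps|q|^2$. For each $q$ in the support of $\psi$, the $q$-Hessian of the new function is a pencil on $D$. A congruence normalises it to equal $\Id$ at $y=0$. So for the new function the right side of \eqref{eq:ratio}, as a function of $y$, belongs to $\mathcal P$. Letting $\eps\to0$, we see that the same is true for $H$. Keeping one term of a convex combination, we obtain $c>0$ and a pencil $A$ with $A(0)=\Id$ and
$$
J_y(s_*)\ge c\det A(y)\qquad(y\in\mathcal Y\cap\inte D).
$$
We regard $A$ as a pencil on $F$.

Fix $X$, $\sigma$ and $r\le M$. For an integer $l\ge1$, let $X'$ be the set of points of $X\cap F$ at which $A$ has at least $r$ eigenvalues of size $1/l$ or more. If $B_i$ meets $X'$ at a point over $y$, then \eqref{eq:inward} gives $A(y_i)\succeq\frac12A(y)+\frac12\lambda_i\Id$. Hence
$$
\det A(y_i)\ge(2l)^{-r}(t_i/a)^{M-r}.
$$
By \eqref{eq:sum}, these balls satisfy $\sum t_i^{\sigma-r}<\infty$. They cover each point of $X'$ infinitely often. So $X'$ is empty if $\sigma\le r$, and $\dH X'\le\sigma-r$ otherwise. Take the union over $l$ and let $\sigma\downarrow\dH X$.
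\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Write $m_e=m_e(C)$. A \emph{good pair} $(F,A)$ is a face $F$ of $C$ with a pencil $A$ on it such that
$$
\dH\{x\in X_e(C)\cap F:\rank A(x)\ge r\}\le m_e-r\qquad(e\in I,\ r\ge0).
$$
Its \emph{weight} is $\dim F$ plus the size of $A$. Considering the relative interior of $F$, we see that $m_{\dim F}$ is at least the weight. Any face with the empty pencil is a good pair. A good pair stays good when $A$ is replaced by a principal submatrix.

Suppose that $(F,A)$ is good, $\dim F>0$, and $A$ has size less than $\max\{d_1,2\}$. By Lemma~\ref{lem:small}, $A$ is positive definite on a nonempty open subset $O$ of the relative boundary of $F$. Apply Lemma~\ref{lem:pencil} in $\aff F$ to $O$ and the finitely many sets in the last display. It gives a proper face $F'$ of $F$ and a pencil $A'$. As $F'$ meets $O$, the block diagonal matrix $A\oplus A'$ is a pencil on $F'$. Where its rank is at least $r$, we have $\rank A\ge l$ and $\rank A'\ge r-l$ for some $0\le l\le r$. Hence $(F',A\oplus A')$ is good, and its weight is one less than that of $(F,A)$. We call this a \emph{descent}.

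(i) Put $g=\min\{n,\max\{2d_1,3\}\}$. The integers $n,n-1,\dots,g$ belong to $I$ and form the beginning of our chain. Start with a face of dimension $g$ and the empty pencil, and descend. Every later pair has weight at most $g-1$. If its face has positive dimension, its pencil therefore has size at most $g-1-d_1<\max\{d_1,2\}$. So we can keep descending until the face is a point. The dimensions of the successive faces complete a chain satisfying \eqref{eq:chain}.

(ii) Suppose that we have a good pair with $\dim F=d_j>0$ and weight $n-k+j$. At the start we take $C$ with the empty pencil. The size of the pencil is $(n-d_j)-(k-j)$, the number of missing integers between $d_j$ and $n$. So we can descend to a face of dimension $d_i$ with $i<j$, and $m_{d_i}\ge n-k+j-1$. This proves the assertion for the indices $i,\dots,j-1$. Pass to a principal submatrix to reduce the weight to $n-k+i$, and repeat until $i=0$.
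\end{proof}

Two examples show that neither $2d_1$ nor $3$ can be increased by one in part (i). The trace one positive semidefinite $3\times3$ matrices have pattern $(2,5)$ and $m_0=2$, whereas the chain condition requires $m_0\ge3$. The convex hull of the unit circles in two orthogonal planes of $\R^4$ has pattern $(1,4)$ and $m_0=1$, whereas the chain condition requires $m_0\ge2$. We do not know whether the values $m_0\in(2,3)$ occur for the first pattern, or the values $m_0\in(1,2)$ for the second.

\end{document}
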